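\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Recovering Edge Weights from Cascades:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Inference asks for the weighted edges of a graph, given cascades that
have spread over it. Pouget-Abadie and Horel stated an error bound of order
$\sqrt{s\log m/n}$ for the $\ell_1$-penalized likelihood estimator of the
weights entering a node, where $s$ is the number of its parents, $m$ the number
of nodes and $n$ the number of measurements. We show that their theorem is
false as printed, and we prove a corrected version in about a page. The proof
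uses first-order optimality, one quadratic inequality and one exponential
moment, and it quotes no outside result. It covers every link function of their
framework, with the same confidence level and the same rate in $s$, $m$ and
$n$. Finally, we give an example for each of our three corrections showing that
it cannot be dropped. Our numerical constants are larger than the printed ones.
\end{abstract}

\section{Introduction}

A cascade spreading over a graph reveals something about the edges it crosses.
To turn this into an estimate, one fixes a node, records which nodes were
contagious just before each of its chances to be infected, and fits its
incoming weights $\theta^*\in\R^m$ to these records. Since a node has few
parents, it is natural to penalize the likelihood by $\lambda\|\theta\|_1$.

The main theorem of \citet[Theorem~1]{PH} concerns this estimator
$\hat\theta$. It assumes that the log-likelihood of a measurement has slope at
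most $1/\alpha$, and that the Hessian at $\theta^*$ has restricted eigenvalue
$\gamma$. It asserts that for every $\delta\in(0,1)$, the choice
$\lambda=\lambda_0$ gives, with probability at least $1-m^{-n^\delta}$,
\begin{equation}\label{eq:printed}
\|\hat\theta-\theta^*\|_2\le\frac{3\lambda_0\sqrt s}{\gamma}
=\frac6\gamma\sqrt{\frac{s\log m}{\alpha n^{1-\delta}}},
\qquad \lambda_0=2\sqrt{\frac{\log m}{\alpha n^{1-\delta}}}.
\end{equation}

Our aim is a simpler proof of this result. The printed statement turns out to
be false, whatever constants replace $2$ and $6$, so what we prove is a
corrected statement. This paper makes three contributions:
\begin{itemize}
\item We derive the bound $3\lambda\sqrt s/\gamma$ by one short argument in two
situations. The first is restricted strong convexity, which is what the
original proof really uses. The second is the printed hypothesis on the
Hessian, once $n$ exceeds an explicit threshold of order $s^2\log m$.
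\item We obtain the printed confidence level with $\alpha$ replaced by
$\alpha^2/9$ for an arbitrary link. When $n^{1-\delta}\ge4\log m/\alpha$, it can
instead be replaced by $\alpha/9$ for independent and logistic cascades, and by
$\alpha/18$ for the voter model.
\item We show that these changes are needed. The threshold in the second
situation cannot be dropped or lowered in order. The printed dependence on
$\alpha$ fails for general links, and it fails for independent cascades when
$n$ is too small.
\end{itemize}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} contains the
corrected theorem, and Section~\ref{sec:lower} presents the counterexamples.
Complete proofs are in the Appendix.

\paragraph{Related Work}
Recovery guarantees from cascades were obtained by \citet{NS} in discrete time
and by \citet{DGSS} in continuous time. The proof of \citet{PH} combines
Azuma's inequality with the general theorem of \citet{NRWY} on regularized
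$M$-estimators. Later, \citet{HRW} analyzed autoregressive generalized linear
models, and \citet{VZ} the absorbing voter model.

It is known that curvature at the true parameter suffices when $\lambda s$ is
small. \citet{Bach} proves this for logistic regression, using Taylor expansions
controlled by the third derivative. \citet{FLSZ} work instead with a restricted
eigenvalue condition on a neighborhood of the parameter.

The nearest argument to ours is that of \citet{HZ}. Our inequality
\eqref{eq:basic} is a form of their Lemma~1, and truncating the integral of the
Hessian also appears in their Section~3.2. They go on to localize the estimator
by means of quasi star-shaped functions and invertibility factors. Our
simplification is to apply the truncated bound at $\hat\theta$ itself and to
finish with $(3a-b)(a+b)\le4a^2$. This needs no intermediate point, no
continuity argument along a segment and no third derivative. Our exponential
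moment computation is the classical one behind the inequalities of Bernstein
and \citet{Freedman}. Rare, aligned covariates, which drive our first
counterexample, were used by \citet{BD} to show that a logistic Hessian can be
unstable.

\section{Model}\label{sec:model}

\subsection{Generalized Linear Cascade Models}

Fix a target node in a graph with $m\ge2$ nodes. Its incoming weights form a
vector $\theta^*$ with support $S$ of size $s$. Each time step at which the
target is susceptible yields a \emph{measurement} $(x^t,y_t)$. Here
$x^t\in\{0,1\}^m$ marks the contagious nodes, and $y_t\in\{0,1\}$ records
whether the target is contagious one step later. We use the first $n$
measurements, with $n$ fixed in advance.

Let $\mathcal F_t$ be generated by $x^1,y_1,\dots,x^{t-1},y_{t-1},x^t$. The only
property of the cascades that we need is
\[
\P(y_t=1\mid\mathcal F_t)=f(z_t),\qquad z_t=\theta^*\cdot x^t .
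\]
In particular, the measurements may be dependent. The link $f$ maps an interval
$J$ to $[0,1]$, and $J$ contains the finite set
$Z=\{\theta^*\cdot x:x\in\{0,1\}^m\}$. As in \citet{PH}, $f$ is twice
differentiable, with a second derivative that we take to be continuous, and
$f$ and $1-f$ are log-concave.

\subsection{Examples}

The four examples of \citet{PH} are:
\begin{itemize}
\item independent cascades, with $f(z)=1-e^{-z}$ on $[0,\infty)$;
\item the voter model, with $f(z)=z$ on $[0,1]$;
\item continuous cascades discretized with step $\kappa$, with
$f(z)=1-e^{-\kappa z}$ on $[0,\infty)$;
\item logistic cascades with threshold $\tau$, with $f(z)=1/(1+e^{\tau-z})$ on
$\R$.
\end{itemize}

\subsection{Maximum Likelihood Estimation}

Put $\varphi_1=-\log f$ and $\varphi_0=-\log(1-f)$. These functions are convex
and nonnegative. The estimator is any solution of
\begin{equation}\label{eq:mle}
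\hat\theta\in\operatorname*{argmin}_{\theta\in K}\
\ell(\theta)+\lambda\|\theta\|_1,
\qquad
\ell(\theta)=\frac1n\sum_{t=1}^n\varphi_{y_t}(\theta\cdot x^t).
\end{equation}
We write $H=\frac1n\sum_t\varphi_{y_t}''(z_t)\,x^t(x^t)^T$ for the Hessian of
$\ell$ at $\theta^*$.

\paragraph{Convex constraints}
The set $K$ is any convex set that contains $\theta^*$ and on which every
$\theta\cdot x^t$ lies in $J$. For independent cascades one may take
$K=[0,\infty)^m$. Derivatives at an endpoint of $J$ are one-sided. Almost surely
$\ell(\theta^*)$ is finite, so $\ell$ is finite on the segment from $\theta^*$
to $\hat\theta$.

\paragraph{Regularity assumptions}
We keep the assumption of \citet{PH} that, for some $\alpha\in(0,1)$,
\begin{equation}\tag{LF}
|\varphi_0'(z)|,\ |\varphi_1'(z)|\le1/\alpha
\qquad\text{for all $z\in Z$ with }0<f(z)<1 .
\end{equation}
We also name two constants, which impose no further assumption.
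\begin{itemize}
\item Let $v>0$ be an upper bound, at the same points $z$, on the Fisher
information $f'^2/(f(1-f))=|\varphi_0'\varphi_1'|$. By (LF), $v=\alpha^{-2}$ is
always allowed.
\item Let $\rho>0$ be such that $\varphi_y''(z+u)\ge\frac12\varphi_y''(z)$
whenever $y\in\{0,1\}$, $z\in Z$, $|u|\le\rho$, and $\varphi_y$ is finite at
$z$ and $z+u$. Such a $\rho$ exists because $Z$ is finite and $\varphi_y''$ is
continuous and nonnegative.
\end{itemize}

\begin{lemma}\label{lem:constants}
Under {\rm(LF)}, one may take $\rho=\alpha/5$ in all four examples. One may take
$v=1/\alpha$ for independent and logistic cascades, and $v=2/\alpha$ for the
voter model.
\end{lemma}

\section{Results}\label{sec:results}

\subsection{Main Theorem}

We use the restricted eigenvalue condition of \citet{BRT}, in the form adopted
by \citet{PH}.

\begin{definition}
Let $\mathcal C(S)=\{\Delta\in\R^m:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}$. A
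symmetric matrix $\Sigma$ satisfies $(S,\gamma)$-{\rm(RE)} if
$\Delta^T\Sigma\Delta\ge\gamma\|\Delta\|_2^2$ for all $\Delta\in\mathcal C(S)$.
\end{definition}

For $\gamma>0$, consider two curvature conditions on the observed data.
\begin{itemize}
\item[(C1)] For all $\Delta\in\mathcal C(S)$ with $\theta^*+\Delta\in K$,
\[
\ell(\theta^*+\Delta)-\ell(\theta^*)-\nabla\ell(\theta^*)\cdot\Delta
\ge\tfrac\gamma2\|\Delta\|_2^2 .
\]
\item[(C2)] The Hessian $H$ satisfies $(S,\gamma)$-(RE), and
$4\lambda s<\gamma\rho$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\rm(LF)}. Let $\delta\in(0,1)$ and
$\lambda=6\sqrt{v\log m/n^{1-\delta}}$. If $v<\alpha^{-2}$, assume also that
$n^{1-\delta}\ge4\log m/(\alpha^2v)$. Then, with probability at least
$1-m^{-n^\delta}$, each of {\rm(C1)} and {\rm(C2)} implies that every solution
of \eqref{eq:mle} satisfies
\[
\|\hat\theta-\theta^*\|_2\le\frac{3\lambda\sqrt s}{\gamma}
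=\frac{18}{\gamma}\sqrt{\frac{v\,s\log m}{n^{1-\delta}}}.
\]
\end{theorem}

The penalty and the conclusion are exactly those of \eqref{eq:printed} with
$\alpha$ replaced by $1/(9v)$. Lemma~\ref{lem:constants} then gives the values
announced in the introduction.

The theorem follows from two lemmas about the vector
\[
g=\frac1n\sum_{t=1}^n\xi_tx^t,\qquad
\xi_t=\begin{cases}\varphi_{y_t}'(z_t)&\text{if }0<f(z_t)<1,\\
0&\text{otherwise.}\end{cases}
\]
This is the gradient $\nabla\ell(\theta^*)$ with the measurements of certain
outcome left out. The full gradient need not have mean zero: in an independent
cascade, a step with no contagious parent contributes $x^t/n$ to it. The proof
shows that such terms have a favorable sign.

\begin{lemma}\label{lem:det}
Let $\lambda>0$. If $\|g\|_\infty\le\lambda/2$ and {\rm(C1)} or {\rm(C2)}
holds, then $\|\hat\theta-\theta^*\|_2\le3\lambda\sqrt s/\gamma$.
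\end{lemma}

\begin{lemma}\label{lem:tail}
Assume {\rm(LF)}. If $0<\lambda\le3\alpha v$, then
$\P(\|g\|_\infty>\lambda/2)\le2m\,e^{-n\lambda^2/(12v)}$.
\end{lemma}

To deduce Theorem~\ref{thm:main}, suppose first that $\lambda\le3\alpha v$,
which is equivalent to $n^{1-\delta}\ge4\log m/(\alpha^2v)$. The bound of
Lemma~\ref{lem:tail} is then $2m\cdot m^{-3n^\delta}\le m^{-n^\delta}$, since
$2m\le m^2$. Otherwise $v\ge\alpha^{-2}$ and $\lambda>3/\alpha$, so that
$\|g\|_\infty\le1/\alpha<\lambda/2$ surely. In both cases Lemma~\ref{lem:det}
gives the result.

Comparing $\hat\theta$ with $\theta^*$ one coordinate at a time recovers the
edges.

\begin{corollary}
Suppose the bound of Theorem~\ref{thm:main} holds, and let
$\eta\ge3\lambda\sqrt s/\gamma$. Then $\{j:|\hat\theta_j|>\eta\}$ is contained
in $S$ and contains every $j$ with $|\theta_j^*|>2\eta$.
\end{corollary}

\subsection{Restricted Eigenvalue Condition}

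Condition (C1) is the hypothesis of Lemma~2 in \citet{PH}, with the parameters
used in their proof. It involves no threshold of order $s^2\log m$. It holds if
the Hessian satisfies (RE) wherever $\ell$ is finite on $K$. For the voter
model $\varphi_y''\ge1$, so it is enough that the Gram matrix
$\frac1n\sum_tx^t(x^t)^T$ satisfies (RE).

The original proof infers (C1) from (RE) at the single point $\theta^*$. This
step is not valid. The losses of independent and logistic cascades grow at most
linearly as a weight tends to $+\infty$, so they cannot satisfy (C1) on their
full domains. Condition (C2) shows what the printed hypothesis does give. With
the penalty of Theorem~\ref{thm:main}, its second part reads
\[
n^{1-\delta}>\frac{576\,v\,s^2\log m}{\gamma^2\rho^2}.
\]
Proposition~1 of \citet{PH} already asks for order $s^2\log m$ measurements in
order to establish (RE).

\section{Lower Bounds}\label{sec:lower}

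Each family of examples below violates \eqref{eq:printed} by an unbounded
factor, with probability far larger than $m^{-n^\delta}$. In each family,
exactly one of our three corrections is ignored.

\begin{theorem}\label{thm:lower}
There are cascade models satisfying {\rm(LF)} with the following properties.
\begin{enumerate}
\item[(i)] {\rm Curvature.} Let $m=s$ be a multiple of $6$, and let
$n=\lfloor s^2\log s\rfloor$. For every $c>0$ there is a logistic model in
which, with probability $1-o(1)$ as $s\to\infty$, uniformly in $c$, the Hessian
$H$ satisfies $(S,\frac1{288})$-{\rm(RE)} and yet
$\|\hat\theta-\theta^*\|_2\ge c$ for every $\lambda>2/s$.

\item[(ii)] {\rm Dependence on $\alpha$.} Let $m=2$, $\delta=1/4$ and
$\lambda=\lambda_0$. There are discretized continuous models with
$n^{1-\delta}\ge4\log m/\alpha$ in which, with probability bounded away from
zero as $n\to\infty$, {\rm(C2)} holds and the error is
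$\Omega(n^{1/8})$ times the bound in \eqref{eq:printed}.

\item[(iii)] {\rm Small samples.} Let $m=2$, $\delta=1/2$ and
$\lambda=\lambda_0$. There are independent cascade models in which, with
probability $(1+o(1))n^{-2}$, {\rm(C2)} holds and the error is
$\Omega(n^{3/2})$ times the bound in \eqref{eq:printed}.
\end{enumerate}
\end{theorem}

In (i) we have $\lambda_0>2/s$ for all $\alpha$ and $\delta$, and the bound in
\eqref{eq:printed} does not depend on $c$. Since $\gamma$ and $\rho$ can be
taken to be absolute constants there, the requirement $4\lambda s<\gamma\rho$
has the right order in $s$. Part (ii) reflects a second slip in the original
proof: for increments bounded by $1/\alpha$, Azuma's inequality has $\alpha^2$
in the exponent, not $\alpha$. Part (iii) shows that even when $v=1/\alpha$,
some lower bound on $n$ is needed beyond (C2).

\section{Future Work}

We have not decided whether the constants $2$ and $6$ of \eqref{eq:printed} can
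be kept for independent cascades under the corrected hypotheses; ours are $6$
and $18$. At the penalty $\lambda_0$ itself, provided $\lambda_0\le3$,
Lemmas~\ref{lem:det} and~\ref{lem:tail} give exactly the printed error bound,
but with failure probability $2m^{1-n^\delta/3}$. The original argument does not
reach the printed probability either, since its tail bound, evaluated at the
required level $\lambda_0/2$, is $2m^{1-n^\delta/2}$.

It would also be useful to know which source distributions allow (C2) to be
weakened to order $s\log m$ measurements, and to revisit the approximately
sparse case, which we have not treated.

\section{Appendix}

The first subsection is the whole proof of the two lemmas behind
Theorem~\ref{thm:main}. The other two verify the constants in the examples and
construct the counterexamples.

\subsection{Proofs of Section~\ref{sec:results}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
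Let $\Delta=\hat\theta-\theta^*$, which we may assume is nonzero. Put
$a=\|\Delta_S\|_1$, $b=\|\Delta_{S^c}\|_1$ and $u_t=\Delta\cdot x^t$, so that
$a\le\sqrt s\,\|\Delta\|_2$ and $|u_t|\le a+b$. We bound from both sides the
quantity
\[
D=\big(\nabla\ell(\hat\theta)-\nabla\ell(\theta^*)\big)\cdot\Delta
=\frac1n\sum_tu_t\int_0^{u_t}\varphi_{y_t}''(z_t+u)\,du\ \ge\ 0 .
\]

\emph{Upper bound.} Moving from $\hat\theta$ toward $\theta^*$ cannot decrease
the objective, and the norm is convex. Hence
\[
\nabla\ell(\hat\theta)\cdot\Delta
\le\lambda\big(\|\theta^*\|_1-\|\hat\theta\|_1\big)\le\lambda(a-b).
\]
If $f(z_t)\in\{0,1\}$, then $y_t=f(z_t)$ almost surely. In that case
$\varphi_{y_t}$ attains its minimum value $0$ at $z_t$, so
$\varphi_{y_t}'(z_t)u_t\ge0$. Therefore
$\nabla\ell(\theta^*)\cdot\Delta\ge g\cdot\Delta\ge-\frac\lambda2(a+b)$.
Subtracting gives
\begin{equation}\label{eq:basic}
0\le D\le\tfrac\lambda2(3a-b).
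\end{equation}
In particular, $\Delta\in\mathcal C(S)$.

\emph{Lower bound.} We claim that $D\ge\frac\gamma2\|\Delta\|_2^2$. Under (C1)
this is immediate, because convexity gives
$\nabla\ell(\hat\theta)\cdot\Delta\ge\ell(\hat\theta)-\ell(\theta^*)$.

Under (C2), keep only the range $|u|\le\rho$ in each integral. The $t$-th term
of the sum is then at least
$\frac12\varphi_{y_t}''(z_t)\,|u_t|\min\{|u_t|,\rho\}$. Using $|u_t|\le a+b$ and
then (RE), we get
\[
D\ge\tfrac12\,\Delta^TH\Delta\,\min\Big\{1,\frac\rho{a+b}\Big\}
\ge\tfrac\gamma2\|\Delta\|_2^2\,\min\Big\{1,\frac\rho{a+b}\Big\}.
\]
If $a+b>\rho$, this and \eqref{eq:basic} would give
\[
\gamma\rho\|\Delta\|_2^2\le\lambda(3a-b)(a+b)
=\lambda\big(4a^2-(a-b)^2\big)\le4\lambda s\|\Delta\|_2^2,
\]
contrary to (C2). So the minimum is $1$, and the claim holds.

The two bounds together give
$\gamma\|\Delta\|_2^2\le3\lambda a\le3\lambda\sqrt s\,\|\Delta\|_2$.
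\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Condition on $\mathcal F_t$. The variable $\xi_t$ is either zero, or equals
$-f'/f$ with probability $f$ and $f'/(1-f)$ with probability $1-f$, all
evaluated at $z_t$. So it has mean $0$, variance at most $v$, and absolute value
at most $1/\alpha$.

Fix a coordinate $j$ and a sign. Let $h=\lambda/(3v)\le\alpha$ and
$W_t=\pm h\,\xi_tx_j^t$, so that $|W_t|\le1$. On $[-1,1]$ we have
$e^w\le1+w+\frac34w^2$, because $\sum_{k\ge2}1/k!<\frac34$. Hence
$\E[e^{W_t}\mid\mathcal F_t]\le e^{3h^2v/4}$. Conditioning successively and
applying Markov's inequality,
\[
\P(\pm g_j>\lambda/2)\le e^{-nh\lambda/2}\,\E\,e^{\sum_tW_t}
\le e^{-nh\lambda/2+3nh^2v/4}=e^{-n\lambda^2/(12v)} .
\]
Sum over the $2m$ choices of coordinate and sign.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:constants}}

\emph{Logistic link.} Both $\varphi_y''$ and the Fisher information equal
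$f(1-f)\le\frac14$. The logarithmic derivative of $f(1-f)$ is
$1-2f\in[-1,1]$, so any $\rho\le\log2$ works.

\emph{Voter model.} The information is $1/z+1/(1-z)\le2/\alpha$. If $z\in Z$ and
$\varphi_1(z)$ is finite, then $z\ge\alpha$, either by (LF) or because $z=1$.
As $\varphi_1''(z)=z^{-2}$, a shift of at most $\alpha/5$ multiplies it by at
least $(5/6)^2>\frac12$. The case of $\varphi_0$ is symmetric.

\emph{The link $1-e^{-\kappa z}$.} Here $\varphi_0'=\kappa$, so $\varphi_0''=0$
and the information is at most $\kappa/\alpha$. Independent cascades are the
case $\kappa=1$. The function $\varphi_1''=\kappa^2(1-f)/f^2$ is decreasing,
with logarithmic derivative $-\kappa-2f'/f$. Since $f'/f$ is decreasing, (LF)
shows that this derivative is at least $-3/\alpha$ to the right of any positive
$z\in Z$. Finally, $e^{-3/5}>\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In all three parts we observe one step of each of $n$ independent cascades.

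\paragraph{Part (i)}
Write $s=6k$ and split the nodes into two sets $A$ and $B$ of size $3k$. Every
node is resampled at each step, as in the voter model, so the target is always
susceptible. Take $\theta^*=c\one$, $\tau=3kc$ and $K=\R^m$. With probability
$1/s$ the source set is $A$; call such a measurement \emph{rare}. Otherwise the
source set is uniform among the sets with $2k$ nodes in $A$ and $k$ nodes in
$B$.

Condition (LF) holds for every $\alpha<1$. Every source set has $3k$ nodes, so
$z_t=\tau$ and the law of the data does not depend on $c$. Moreover
$H=\hat G/4$, where $\hat G=\frac1n\sum_tx^t(x^t)^T$.

We first bound $G=\E\hat G$ from below. Write any vector as
$\Delta=u\one_A+w\one_B+\Delta^\circ$, where $\Delta^\circ$ sums to zero on $A$
and on $B$. On a rare measurement, $\Delta\cdot x=3ku$. On the others,
$\Delta\cdot x$ has mean $k(2u+w)$. By the formula for sampling without
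replacement, its variance is
$\frac{2k\cdot k}{3k(3k-1)}\|\Delta^\circ\|_2^2\ge\frac29\|\Delta^\circ\|_2^2$.
Since $1-1/s\ge\frac56$ and $(2u+w)^2+9u^2\ge\frac12(u^2+w^2)$,
\[
\Delta^TG\Delta\ge\frac k6\big((2u+w)^2+9u^2\big)
+\frac5{27}\|\Delta^\circ\|_2^2
\ge\frac{3k(u^2+w^2)+\|\Delta^\circ\|_2^2}{36}=\frac{\|\Delta\|_2^2}{36}.
\]
In the Frobenius norm,
$\E\|\hat G-G\|_F^2\le\E\|x^1\|_2^4/n=s^2/(4n)\to0$. So with probability
$1-o(1)$ we have $\hat G\succeq I/72$, that is, $H\succeq I/288$. By Chebyshev's
inequality, the fraction $q$ of rare measurements is at most $2/s$ with
probability at least $1-s/n$.

Suppose that both events occur, that $\lambda>2/s$, and that $\hat\theta_j>0$
for all $j\in B$. Move $\hat\theta$ by $h(\one_A-2\one_B)$ for a small $h>0$.
The penalty falls by at least $3kh\lambda$. Only the rare terms of $\ell$
change, and each $\varphi_y$ is $1$-Lipschitz, so $\ell$ rises by at most
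$3khq<3kh\lambda$. This contradicts optimality. Hence $\hat\theta_j\le0$ for
some $j\in B$, and the error is at least $c$.

\paragraph{Parts (ii) and (iii)}
Take two nodes. Node $1$ is always the only source, and node $2$ is the target,
so $x^t=(1,0)$. Use the link $1-e^{-\kappa z}$ with $K=[0,\infty)^2$. Let
$\theta^*=(\theta_1^*,0)$ with $f(\theta_1^*)=p$, and let $\bar y$ be the mean
of the $y_t$. At $\theta_1^*$ we have $\varphi_0'=\kappa$ and
$|\varphi_1'|=\kappa(1-p)/p$.

If $\bar y>0$, setting the derivative of the objective to zero gives
\[
\kappa\hat\theta_1=\log\frac{1+\varepsilon}{1-\bar y+\varepsilon},
\qquad\text{where }\varepsilon=\lambda/\kappa .
\]
Also $H_{11}=\bar y\kappa^2(1-p)/p^2$, and the other entries of $H$ vanish. On
$\mathcal C(S)$ we have $\|\Delta\|_2^2\le10\Delta_1^2$, so (RE) holds for every
$\gamma\le H_{11}/10$. By Lemma~\ref{lem:constants}, we may take
$\rho=\alpha/5$.

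For (ii), take $p=1/2$, $\kappa=\sqrt n$ and $\alpha=1/\kappa$. Then
$n^{3/4}\ge4\log2/\alpha$ for large $n$, while $\lambda_0=\Theta(n^{-1/8})$ and
$\varepsilon=o(n^{-1/2})$. By the central limit theorem, the probability of the
event $\bar y\ge\frac12+n^{-1/2}$ has a positive limit. On this event (C2) holds
for large $n$ with $\gamma=n/10$, and the bound in \eqref{eq:printed} is
$\Theta(n^{-9/8})$. However, for large $n$,
\[
\kappa(\hat\theta_1-\theta_1^*)
\ge-\log\big(1-2n^{-1/2}+2\varepsilon\big)\ge n^{-1/2},
\]
so the error is at least $1/n$.

For (iii), take $\kappa=1$ and $p=\alpha=n^{-3}$, so that
$\lambda_0=\Theta(n^{5/4})$. The event $\bar y=1/n$ has probability
$np(1-p)^{n-1}=(1+o(1))n^{-2}$. On this event we may take $\gamma=\Theta(n^5)$.
Then $\gamma\rho=\Theta(n^2)$, so (C2) holds for large $n$, and the bound in
\eqref{eq:printed} is $\Theta(n^{-15/4})$. But $\hat\theta_1=\Theta(n^{-9/4})$
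and $\theta_1^*=\Theta(n^{-3})$, so the error is $\Theta(n^{-9/4})$. \qed

\end{document}
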